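# The Capacity of Many Tasks: A Counterexample to Baxter's Fundamental Theorem, and the Sharp Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter's theory of learning to learn rests on one inequality, his *fundamental theorem*. It states that, with $m$ examples of each of $n$ tasks, the probability of poor generalisation is at most a capacity multiplied by $4e^{-mn/(8\kappa)}$, where $\kappa$ depends only on the accuracy and the range of the loss. It is shown here that this inequality is false, because the capacity in question stops growing with $n$. The general bias learning bounds deduced from it, and their journal versions, are also false as stated. The bound for learning a representation survives up to constants.

The true exponent for Baxter's capacity is proved to be of order $mn/(n+\kappa)$. More generally, if distances are measured after averaging over $k$ tasks, giving a capacity $\mathcal C_k$, then the worst-case sample size for confidence $1-\delta$ is

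$$mn\asymp(k+\kappa)\ln\mathcal C_k+\kappa\ln(1/\delta).$$

Averaging over $\kappa$ tasks therefore costs nothing, and it can improve the usual task-by-task covering bound by a factor of order $\kappa$. For unrelated tasks and every bounded loss class, the saturated logarithm of Baxter's capacity is essentially the sample complexity of a single task.

## 1 Introduction

A learner with $m$ examples of each of $n$ tasks holds $mn$ independent examples. If the number of effectively different ways to solve the tasks grows slowly with $n$, then few examples of each task should suffice. Baxter (1994) built his theory of learning internal representations on this idea. He identified a sequence of $n$ hypotheses with its loss averaged over the tasks, and measured the set $\mathcal H$ of these averages by its *capacity* $\mathcal C(\varepsilon,\mathcal H)$, the largest of its $L^1$ covering numbers.

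His fundamental theorem (theorem B.6 of the thesis) concerns losses in $[0,M]$ and accuracy parameters $\alpha,\nu$. Put

$$\kappa=\frac{M}{\alpha^2\nu}.$$

For $m\ge2\kappa$ the theorem bounds the probability $p$ that some member of $\mathcal H$ generalises poorly by

$$p\le4\,\mathcal C(\alpha\nu/8,\mathcal H)\,e^{-mn/(8\kappa)}.\tag{1.1}$$

The case $n=1$ goes back to Haussler (1992). Baxter bounds the capacity of $n$ tasks by the $n$th power of the capacity of one, and regards this as the behaviour of unrelated tasks.

How far can that bound be improved? Consider a million character recognisers, each shown one image. Their average loss can be found to within $\varepsilon$ by polling about $1/\varepsilon^2$ of them. So the capacity of a million tasks is hardly larger than that of $1/\varepsilon^2$ tasks, whether or not they are related. The improvement is too large to be compatible with (1.1), which would then allow arbitrarily complicated unrelated tasks to be learnt from $2\kappa$ examples each.

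The obvious repair is to measure distances task by task, before averaging. Haussler's argument then goes through, and no novelty is claimed for that case. Later analyses that work with the individual examples, such as the Gaussian averages of Maurer, Pontil and Romera-Paredes (2016) and the VC characterisation of Aliakbarpour et al. (2024), are unaffected. But the repair does not say whether Baxter's smaller capacity controls generalisation at all, nor how much averaging is permissible.

Both questions are settled here up to absolute constants. Baxter's capacity always controls generalisation, with an exponent that saturates at $n\approx\kappa$. The full exponent $mn/\kappa$ survives averaging over $k$ tasks if and only if $k=O(\kappa)$.

At the critical value of $k$ the theorem is stronger than the obvious repair. Sharp bounds for real-valued classes are ordinarily obtained by chaining over many radii, as in Rudelson and Vershynin (2006) and Alon, Hanneke, Moran and Waknine (2026). Here a covering number at one radius determines the sample complexity of every class of unrelated tasks, without logarithmic factors.

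### 1.1 Overview of the paper

Section 2 contains the definitions and the counterexample. Section 3 gives the corrected theorem, applies it to learning to learn, and treats the still smaller capacity of Baxter (2000). Section 4 shows that the corrected theorem cannot be improved. The longer proofs are collected in two appendices.

Throughout, $c$ and $K$ are positive absolute constants whose values may change between occurrences. Classes are non-empty and countable and consist of measurable functions, so that no question of permissibility arises.

## 2 The Capacity of Many Tasks

In this section a scale of capacities is introduced, with Baxter's at one end. His capacity is shown to saturate, and the counterexample follows.

### 2.1 Preliminary definitions

Let $\mathcal H$ be a set of sequences $h=(h_1,\dots,h_n)$ of functions $h_j\colon Z\to[0,M]$. Here $h_j$ is the loss of the hypothesis used for task $j$. Let $P=(P_1,\dots,P_n)$ be probability measures on $Z$. A *sample* $\mathbf z$ is an $m\times n$ matrix of independent entries, those in column $j$ having law $P_j$. The *empirical* and *true* losses are

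$$\langle h\rangle_{\mathbf z}=\frac1{mn}\sum_{i,j}h_j(z_{ij}),\qquad\langle h\rangle_P=\frac1n\sum_j\int h_j\,dP_j.$$

They are compared in Haussler's metric $d_\nu(x,y)=|x-y|/(\nu+x+y)$. For $\nu>0$ and $0<\alpha<1$ the *failure probability* is

$$p=\Pr\{\exists h\in\mathcal H\colon d_\nu(\langle h\rangle_{\mathbf z},\langle h\rangle_P)>\alpha\}.$$

For a class $\mathcal A$ of functions and a probability measure $\mu$ on their domain, put $d_\mu(f,f')=\int|f-f'|\,d\mu$. Let $\mathcal N(\varepsilon,\mathcal A,d_\mu)$ be the least number of closed $\varepsilon$-balls centred in $\mathcal A$ that cover $\mathcal A$. The capacity is $\mathcal C(\varepsilon,\mathcal A)=\sup_\mu\mathcal N(\varepsilon,\mathcal A,d_\mu)$.

**Definition 2.1.** For $1\le k\le n$, let $\Omega_k$ consist of the pairs $(J,z)$, where $J$ is a set of $k$ tasks and $z\in Z^n$. Put

$$h^{(k)}(J,z)=\frac1k\sum_{j\in J}h_j(z_j),\qquad\mathcal C_k(\varepsilon,\mathcal H)=\mathcal C\bigl(\varepsilon,\{h^{(k)}\colon h\in\mathcal H\}\bigr).$$

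The capacity in (1.1) is $\mathcal C_n$, and the task-by-task capacity is $\mathcal C_1$. Deleting a random element of $J$ and applying Jensen's inequality shows that $\mathcal C_1\ge\mathcal C_2\ge\dots\ge\mathcal C_n$.

A bias learner chooses from a *family* $H$ of loss classes $\mathcal L$. Its set of sequences is $H_n=\bigcup_{\mathcal L\in H}\mathcal L^n$.

### 2.2 A counterexample

The following lemma uses Maurey's sampling method (Pisier, 1981).

**Lemma 2.1.** *For every family $H$, every $n$ and every integer $s\ge16M^2/\varepsilon^2$,*

$$\mathcal C_n(\varepsilon,H_n)\le2\,\mathcal C_s(\varepsilon/4,H_s).$$

**Proof.** Fix $\mu$ on $Z^n$ and a finite set $T\subseteq H_n$ whose averages $h^{(n)}$ are pairwise more than $\varepsilon$ apart. Draw tasks $j_1,\dots,j_s$ independently and uniformly, and put $\tilde h(z)=s^{-1}\sum_th_{j_t}(z_{j_t})$.

For fixed $z$ this has mean $h^{(n)}(z)$ and variance at most $M^2/(4s)$. Hence $\mathbb E\,d_\mu(\tilde h,h^{(n)})\le\varepsilon/8$. By Markov's inequality, some choice of the $j_t$ gives $d_\mu(\tilde h,h^{(n)})\le\varepsilon/4$ for at least half of $T$.

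The corresponding sequences $(h_{j_1},\dots,h_{j_s})$ belong to $H_s$. Their averages are pairwise more than $\varepsilon/2$ apart under the law of $(z_{j_1},\dots,z_{j_s})$. Thus $|T|\le2\mathcal C_s(\varepsilon/4,H_s)$. A maximal such $T$ is an $\varepsilon$-cover. □

**Example 2.1.** Let $Z=\{1,\dots,2m\}$, let every $P_j$ be uniform, and put

$$\mathcal L_{m,a}=\{a\mathbf 1_S\colon S\subset Z,\ |S|=m\},\qquad\mathcal H=\mathcal L_{m,a}^n.$$

Every $h\in\mathcal H$ has true loss $a/2$. Each column of a sample misses at least $m$ points, so some $h$ has empirical loss zero. For $a=1$ this is the zero-one loss of the balanced Boolean functions when every label is zero.

**Theorem 2.2.** *Let $M=\nu=1$, $\alpha=1/4$, $m\ge32$ and $n\ge2^{22}$. In example 2.1 with $a=1$, the left side of (1.1) equals $1$ and the right side is less than $8e^{-10^4m}$.*

**Proof.** Since $d_1(0,1/2)=1/3$, failure is certain. Here $\kappa=16$, so $m\ge2\kappa$. Lemma 2.1 with $s=2^{14}$ gives

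$$\mathcal C_n(1/32,\mathcal H)\le2|\mathcal L_{m,1}|^s\le2\cdot2^{2^{15}m}.$$

As $mn/128\ge2^{15}m$, the right side of (1.1) is at most $8(2/e)^{2^{15}m}$. □

Letting $n$ grow in this example also refutes theorems 3.9 and 3.10 of the thesis. For the latter, take the family $\{\mathcal L_{m,1}\}$ and an environment concentrated on the uniform task.

The error lies in lemma B.9 of the thesis. Its proof treats a sum of absolute row sums as unchanged when individual entries are exchanged between rows.

Baxter measures the usefulness of a family by its *learning impedance*,

$$\frac{\ln\mathcal C_n(\varepsilon,H_n)}{n\ln\mathcal C_1(\varepsilon,H_1)},$$

with the value $1$ meaning that the tasks do not help one another. By lemma 2.1 the impedance, where defined, is $O(1/n)$ for *every* family with finite capacities.

## 3 Bounding the Deviation

In this section (1.1) is replaced by a true statement. The classical proof exchanges single examples with those of a second sample, and a cover of averages does not survive such exchanges. Whole blocks are exchanged instead. The blocks are random, so that the deviation of a bad hypothesis is spread evenly over them even though that hypothesis depends on the sample.

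Taking a majority over blocks is the idea behind the median of means (see Lugosi and Mendelson, 2019). Here it is used to analyse the ordinary mean.

### 3.1 Random blocks

**Definition 3.1.** Fix $k$ and put $\ell_0=\max(k,\lceil128\kappa\rceil)$. Form $b$ disjoint *blocks* of $\ell$ positions in an $m\times n$ matrix as follows.

1. If $\ell_0\le n$, put $\ell=\ell_0$ and cut $\lfloor n/\ell\rfloor$ *pieces* of length $\ell$ from each row. Each piece is a block.
2. If $\ell_0>n$, put $r=\lceil\ell_0/n\rceil$ and $\ell=rn$. Form $\lfloor m/r\rfloor$ blocks of $r$ whole rows, and call these rows the pieces.

Now permute the columns uniformly at random, and then permute the positions within each column uniformly and independently. Let $B_1,\dots,B_b$ be the images of the blocks. The permutations are independent of all samples.

In both cases $\ell_0\le\ell\le2\ell_0$. The pieces have a common size, at least $k$, and the positions of a piece lie in distinct columns. If $mn\ge\ell$, then $b\ge1$ and

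$$b\ell\ge mn/2.\tag{3.1}$$

Let $\mathbf z'$ be an independent copy of $\mathbf z$, and put

$$D_\beta(h)=\frac1\ell\sum_{(i,j)\in B_\beta}\bigl(h_j(z_{ij})-h_j(z'_{ij})\bigr),\qquad T=\{D(h)\colon h\in\mathcal H\}\subset\mathbb R^b.$$

Let $N$ be the covering number of $T$ at radius $\alpha\nu/4$ in the norm $\|t\|=b^{-1}\sum_\beta|t_\beta|$.

**Lemma 3.1.** *If $b\ge1$, then $p\le2\,\mathbb E\min\{1,\,2Ne^{-b/32}\}$.*

This lemma and the next theorem are proved in appendix A.

### 3.2 Generalisation on $n$ tasks

**Theorem 3.2.** *For all $\mathcal H$, $P$, $m$, $n$, $\nu>0$, $0<\alpha<1$ and $1\le k\le n$,*

$$p\le4\,\mathcal C_k(\alpha\nu/8,\mathcal H)\exp\left(-\frac{mn}{128(k+128\kappa)}\right).\tag{3.2}$$

*Moreover, for $0<\delta<1$, one has $p\le\delta$ whenever*

$$mn\ge K\left[(k+\kappa)\ln\bigl(2\mathcal C_k(\alpha\nu/128,\mathcal H)\bigr)+\kappa\ln\frac1\delta\right].\tag{3.3}$$

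For $k=n$, the bound (3.2) has Baxter's capacity and radius. It shows that (1.1) is correct, apart from the constant in the exponent, as long as $n=O(\kappa)$. Beyond that point the exponent is of order $m$.

### 3.3 Generalisation on all tasks

Suppose now that $P_1,\dots,P_n$ are drawn independently from an *environment* $Q$. For a class $\mathcal L$ and a task $P'$, put $\mathcal L^*(P')=\inf_{g\in\mathcal L}\int g\,dP'$, and let $H^*=\{\mathcal L^*\colon\mathcal L\in H\}$. The empirical and true losses of $\mathcal L$ are

$$E^*(\mathcal L,\mathbf z)=\inf_{h\in\mathcal L^n}\langle h\rangle_{\mathbf z},\qquad E^*(\mathcal L,Q)=\int\mathcal L^*\,dQ.$$

**Corollary 3.3.** *Let $\nu\le M$ and $\varepsilon=\alpha\nu/256$. Suppose that, for some $1\le k\le n$,*

$$n\ge K\kappa\ln\frac{2\mathcal C(\varepsilon,H^*)}{\delta},\qquad mn\ge K(k+\kappa)\ln\bigl(2\mathcal C_k(\varepsilon,H_n)\bigr).$$

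*Then, with probability at least $1-\delta$, every $\mathcal L\in H$ satisfies $d_\nu(E^*(\mathcal L,\mathbf z),E^*(\mathcal L,Q))\le\alpha$.*

**Proof.** The reduction is Baxter's. Apply theorem 3.2 to $H_n$ with parameters $\alpha/2$ and $\delta/2$, conditionally on the tasks.

The relation $d_\nu(x,y)\le\alpha/2$ consists of the inequality $(2-\alpha)x\le(2+\alpha)y+\alpha\nu$ and the same inequality with $x,y$ interchanged. Both survive an infimum over $\mathcal L^n$. So $E^*(\mathcal L,\mathbf z)$ is within $\alpha/2$ of $n^{-1}\sum_j\mathcal L^*(P_j)$ for all $\mathcal L$.

Now apply the one-task case of theorem 3.2 to $H^*$, with $P_1,\dots,P_n$ as the sample, and use the triangle inequality. □

With $k=n$ the second condition becomes $m\ge K\ln(2\mathcal C_n)$. This replaces theorem 3.10 of the thesis.

With $k=1$ the bound for learning a representation is recovered. Let $\mathcal F$ be the representations, $\mathcal G$ the output functions and $l$ the loss. Baxter's $\mathcal C^*(\varepsilon,\mathcal F)$ is the capacity of $\mathcal F$ under the distances $\int\sup_g|l_{g\circ f}-l_{g\circ f'}|$.

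Given a measure on $\Omega_1$, cover $\mathcal F$ in this distance under the law of the selected example. For each centre $f$ and each task $j$, cover $l_{\mathcal G}$ under the conditional law of $(f(x),y)$ given $j$. This gives

$$\mathcal C_1(\varepsilon_1+\varepsilon_2,H_n)\le\mathcal C(\varepsilon_1,l_{\mathcal G})^n\,\mathcal C^*(\varepsilon_2,\mathcal F).$$

Also $\mathcal C(\varepsilon,H^*)\le\mathcal C^*(\varepsilon,\mathcal F)$, by lemma 3.6 of the thesis. Hence its theorem 3.8, with a number of examples per task of the form $A+B/n$, holds up to constants.

### 3.4 Product measures

Baxter (2000, definition 3) uses the same distance between the averages $h^{(n)}$, but admits only product measures on $Z^n$. Call the resulting capacity $\mathcal C^\otimes$. No change of exponent can rescue it: the radius must shrink like $n^{-1/2}$.

**Theorem 3.4.** *For all $\mathcal H$ and $P$,*

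$$p\le4\,\mathcal C^\otimes\left(\frac{\alpha\nu}{56\sqrt n},\mathcal H\right)\exp\left(-\frac{mn}{128(1+128\kappa)}\right).$$

*If $\alpha<1/2$ and $4\alpha\nu\le M$, then for all $m,n$ there are $\mathcal H$ and $P$ with*

$$p=1\qquad\text{and}\qquad\mathcal C^\otimes\left(\frac{8\alpha\nu}{\sqrt n},\mathcal H\right)\le\lceil\sqrt n\rceil.$$

**Proof.** Take $k=1$ in definition 3.1. The first bound is trivial if $mn<\ell$, so assume (3.1).

Let $\mu_j$ be uniform on the $2m$ entries in column $j$ of $\mathbf z$ and $\mathbf z'$. Let $\zeta,\zeta'$ be independent with law $\mu=\mu_1\times\dots\times\mu_n$. For $g=h-h'$ put $U_j=g_j(\zeta_j)-g_j(\zeta'_j)$.

For independent uniform signs $\sigma_j$, Khintchine's inequality gives $\mathbb E|\sum\sigma_ju_j|\ge(\sum u_j^2/3)^{1/2}$. The $U_j$ are independent and symmetric, so

$$2n\,d_\mu(h^{(n)},h'^{(n)})\ge\mathbb E\Bigl|\sum_jU_j\Bigr|\ge\frac{\sum_j\mathbb E|U_j|}{\sqrt{3n}}\ge\frac{\sum_j\mathbb E|g_j(\zeta_j)-\mathbb Eg_j(\zeta_j)|}{\sqrt{3n}}.$$

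The last numerator is at least $(2m)^{-1}\sum_{i,j}|g_j(z_{ij})-g_j(z'_{ij})|$. By (3.1),

$$\|D(h)-D(h')\|\le8\sqrt{3n}\,d_\mu(h^{(n)},h'^{(n)}).$$

Since $8\sqrt3<14$, lemma 3.1 gives the first claim.

For the second, suppose all losses lie in $[0,a]$. Under a product measure, $h^{(n)}$ is within distance $a/(2\sqrt n)$ of its mean. Sorting the means into intervals of length $a/\sqrt n$ gives

$$\mathcal C^\otimes(2a/\sqrt n,\mathcal H)\le\lceil\sqrt n\rceil.\tag{3.4}$$

Take example 2.1 with $a=4\alpha\nu$. Then $d_\nu(0,a/2)=2\alpha/(1+2\alpha)>\alpha$. □

Theorems 2 and 4 of Baxter (2000) promise additive accuracy $\varepsilon$ when $m$ exceeds constant multiples of $\varepsilon^{-2}$ and $(n\varepsilon^2)^{-1}\ln(K\mathcal C^\otimes(c\varepsilon,\mathcal H)/\delta)$, the former theorem also requiring $n$ to be large. By (3.4), example 2.1 with $a=1$, $\varepsilon=1/4$, a large fixed $m$ and $n\to\infty$ contradicts both.

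## 4 Lower Bounds

In this section theorem 3.2 is shown to be optimal in the worst case. It is then shown to be optimal for each individual class of unrelated tasks. Finally, the covering number $N$ is shown to give a two-sided criterion for arbitrary classes and distributions.

### 4.1 The worst case

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a class $\mathcal A$ put

$$R_s(\mathcal A)=\sup_{z_1,\dots,z_s}\mathbb E\sup_{f\in\mathcal A}\Bigl|\frac1s\sum_{i=1}^s\sigma_if(z_i)\Bigr|.$$

The following lemma is proved in appendix B.

**Lemma 4.1.** *If $R_s(\mathcal L)\le c\varepsilon$, then $\ln\mathcal C_k(\varepsilon,\mathcal L^n)\le\lceil sn/k\rceil$ for all $1\le k\le n$.*

**Theorem 4.2.** *Let $0<\alpha\le1/200$, $0<\nu\le M$, $0<\delta<1/32$, $C\ge2$ and $1\le k\le n$. If*

$$mn\le c\left[(k+\kappa)\ln C+\kappa\ln\frac1\delta\right],$$

*then there are a finite family $H$ and tasks $P$ such that $\mathcal H=H_n$ has $\mathcal C_k(\alpha\nu/128,\mathcal H)\le C$ and $p>\delta$.*

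**Proof.** One of the three terms $k\ln C$, $\kappa\ln C$ and $\kappa\ln(1/\delta)$ is at least $mn/(3c)$. They are treated separately. The last two constructions are classical.

*The first term.* Take example 2.1 with $a=4\alpha\nu$, so that $p=1$. Grouping equal points and applying the Cauchy–Schwarz inequality gives $R_s(\mathcal L_{m,a})\le a\sqrt{2m/s}$. Since $\alpha\nu/128=a/512$, lemma 4.1 applies with $s$ a constant multiple of $m$. Thus

$$\ln\mathcal C_k(\alpha\nu/128,\mathcal L_{m,a}^n)\le Kmn/k.\tag{4.1}$$

This is at most $\ln C$ if $c$ is small.

*The second term.* Put $d=\lfloor\log_2C\rfloor$, $q=\nu/M$ and $\lambda=mnq$. For small $c$,

$$\alpha^2\lambda=mn/\kappa\le d/1024.$$

Let each task put mass $1-q$ on a point at which all losses vanish, and spread the remaining mass uniformly on $\{1,\dots,d\}\times\{\pm1\}$. For $w\in\{\pm1\}^d$, let $h_w$ use the loss $M\mathbf 1[y\ne w_x]$ on every task. This is a family of $2^d\le C$ one-element classes, and every true loss is $\nu/2$.

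In the absence of failure,

$$|\langle h_w\rangle_{\mathbf z}-\nu/2|\le\frac{2\alpha\nu}{1-\alpha}\le4\alpha\nu\quad\text{for all }w.\tag{4.2}$$

Empirical losses are integer multiples of $\nu/\lambda$, so (4.2) is impossible if $\lambda<1$.

Suppose $\lambda\ge1$. Let $Y_x$ be the sum of the labels seen at $x$, and put $V=\sum_x|Y_x|$. Comparing $w$ with $-w$ in (4.2) gives $V\le8\alpha\lambda$.

With $u=\lambda/d$, one has $\mathbb EY_x^2=u$ and $\mathbb EY_x^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|Y_x|\ge u/\sqrt{1+3u}$, and so

$$\mathbb EV\ge\tfrac12\min(\lambda,\sqrt{\lambda d})\ge16\alpha\lambda.$$

Now $V$ is at most the number of labels seen, and $V^2\le d\sum_xY_x^2$. Hence

$$\mathbb EV^2\le\min(\lambda+\lambda^2,\lambda d)\le8(\mathbb EV)^2.$$

The Paley–Zygmund inequality yields $p\ge\Pr\{V>\mathbb EV/2\}\ge1/32$.

*The third term.* If $mn\le\kappa/1024$, use the preceding construction with $d=1$. Otherwise keep a single $h_w$ from it, and note that $\lambda>24$.

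The reverse Chernoff bound of Klein and Young (2015) states the following. If $X$ is the mean of $t$ independent Bernoulli variables with mean $\theta\le1/2$, and $0<\eta\le1/2$ satisfies $\eta^2\theta t\ge3$, then

$$\Pr\{X\le(1-\eta)\theta\}\ge e^{-9\eta^2\theta t}.$$

Take $X=\langle h_w\rangle_{\mathbf z}/M$, $\theta=q/2$, $t=mn$ and $\eta=\max(9\alpha,\sqrt{6/\lambda})$. The event above violates (4.2), so

$$p\ge\exp\bigl(-\max(365\,mn/\kappa,\,27)\bigr)\ge e^{-Kmn/\kappa}.$$

This exceeds $\delta$ if $c$ is small. □

In the first construction $E^*(\mathcal L,\mathbf z)=0$, while $E^*(\mathcal L,Q)=a/2$ for the environment concentrated on the uniform task. So the condition $m\ge K\ln(2\mathcal C_n)$ for learning to learn is also sharp in the worst case.

The construction also shows what averaging gains. Take $\mathcal H=\mathcal L_{d,a}^n$ with $a=4\alpha\nu$, $n\ge\kappa$ and $\delta$ fixed. Under the uniform measure on $\Omega_1$ this class is a set of at least $2^{dn}$ binary strings of length $2dn$. A Hamming ball of relative radius $1/512$ contains at most $2^{dn/2}$ strings. So $\ln\mathcal C_1\ge cdn$, and (3.3) with $k=1$ demands $m$ of order at least $\kappa d$. By (4.1), the choice $k=\lceil\kappa\rceil$ demands only the correct order $d$.

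### 4.2 Unrelated tasks

Let $M=1$. Define the *single-task sample complexity* $s_{\mathcal L}(\varepsilon)$ to be the least integer $s\ge\varepsilon^{-2}$ such that, for every distribution of independent, identically distributed $z_1,\dots,z_s$,

$$\mathbb E\sup_{g\in\mathcal L}\Bigl|\frac1s\sum_ig(z_i)-\mathbb Eg(z_1)\Bigr|\le\varepsilon.$$

It is infinite if there is no such $s$.

**Theorem 4.3.** *For every class $\mathcal L$, every $0<\varepsilon<1$ and all $n\ge k\ge\varepsilon^{-2}$,*

$$\frac kn\ln\mathcal C_k(K\varepsilon,\mathcal L^n)\le2s_{\mathcal L}(\varepsilon),\qquad s_{\mathcal L}(K\varepsilon)\le K\left(\frac kn\ln\mathcal C_k(\varepsilon,\mathcal L^n)+\frac1{\varepsilon^2}\right).$$

**Proof.** Let $s=s_{\mathcal L}(\varepsilon)$ be finite. Fix $z_1,\dots,z_s$ and draw indices $I_1,\dots,I_s$ independently and uniformly. By symmetrisation (appendix B),

$$\mathbb E\sup_g\Bigl|\frac1s\sum_t\sigma_tg(z_{I_t})\Bigr|\le2\varepsilon+s^{-1/2}\le3\varepsilon.$$

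The sum equals $\sum_iW_ig(z_i)$, where $W_i=\sum_{t\colon I_t=i}\sigma_t$. The law of $(W_i)$ is invariant under changes of sign of its coordinates. The $|W_i|$ have a common mean, at least $(1-1/s)^{s-1}\ge1/e$.

Replace $W_i$ by $|W_i|$ times an independent sign, and apply Jensen's inequality to the $|W_i|$. This gives $R_s(\mathcal L)\le3e\varepsilon$. Lemma 4.1 now gives the first inequality.

For the second, it may be assumed that $128\varepsilon<1$ and that the capacity is finite. Give all tasks the same distribution, and apply (3.3) with $\nu=1$, $\alpha=128\varepsilon$ and $\delta=\varepsilon$. Since $\kappa\le k\le n$, it is satisfied by

$$m=\left\lceil K\left(\frac kn\ln\mathcal C_k(\varepsilon,\mathcal L^n)+\varepsilon^{-2}\right)\right\rceil.$$

Hence $\mathbb E\sup_h|\langle h\rangle_{\mathbf z}-\langle h\rangle_P|\le3\alpha+\delta=385\varepsilon$.

Let $X_g$ be the empirical minus the true mean of $g$ on one column. A one-sided supremum over $\mathcal L^n$ is the average of the suprema over the columns. So $\mathbb E\sup_gX_g$ and $\mathbb E\sup_g(-X_g)$ are both at most $385\varepsilon$. For any fixed $g_0$,

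$$\sup_g|X_g|\le\sup_gX_g+\sup_g(-X_g)+|X_{g_0}|.$$

As $\mathbb E|X_{g_0}|\le m^{-1/2}\le\varepsilon$, it follows that $s_{\mathcal L}(771\varepsilon)\le m$. □

Thus for $n\ge\varepsilon^{-2}$ unrelated tasks, the logarithm of Baxter's capacity is the sample complexity of one task, up to constants and an additive $\varepsilon^{-2}$. The additive term is needed even for a class containing one function.

### 4.3 Arbitrary classes and distributions

Vapnik and Chervonenkis (1981) proved that uniform convergence holds in the limit exactly when the entropy per example tends to zero at every radius. The entropy per *block* gives a two-sided criterion at a fixed sample size and a single radius.

**Theorem 4.4.** *Take $M=\nu=k=1$ in definition 3.1, and suppose $b\ge1$. Put $S=\sup_h|\langle h\rangle_{\mathbf z}-\langle h\rangle_P|$ and $\eta=b^{-1}\mathbb E\ln N$. For every $\mathcal H$ and $P$,*

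$$\Pr\{S>3\alpha\}\le128\eta+4e^{-b/64},\qquad\eta\le\frac{K\,\mathbb ES}{\alpha}.$$

**Proof.** The event $S>3\alpha$ implies failure. Markov's inequality gives $\Pr\{\ln N>b/64\}\le64\eta$, so the first bound follows from lemma 3.1.

For the second, put $r(T)=\mathbb E_\sigma\sup_{t\in T}b^{-1}\sum_\beta\sigma_\beta t_\beta$. Exchanging the two samples on a block changes the sign of that coordinate of $T$. Therefore

$$\mathbb E\,r(T)=\mathbb E\sup_h\frac1b\sum_\beta D_\beta(h)\le\frac{mn}{b\ell}\,\mathbb E\sup_h\bigl(\langle h\rangle_{\mathbf z}-\langle h\rangle_{\mathbf z'}\bigr)\le4\,\mathbb ES.$$

The first inequality is Jensen's, applied to the centred terms outside the blocks. The second uses (3.1). Lemma B.1 completes the proof. □

## 5 Discussion

The largest exponent that Baxter's capacity can support is of order $\min(mn/\kappa,m)$. Learning to learn is analysed with $n\ge\kappa$ tasks, which is where the second term takes over. There his capacity still determines a sufficient number of examples per task, but it records no further benefit from additional tasks. The capacity $\mathcal C_k$ with $k\approx\kappa$ retains the full exponent, and $k$ cannot be taken of larger order.

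The constants have not been optimised. Nor is it claimed that (3.3) is tight for every family. If all tasks must use the same hypothesis, then every $\mathcal C_k$ equals the single-task capacity and averaging gains nothing. Theorem 4.4 covers such families, but its criterion depends on the distributions.

## Appendix A. Proof of the Upper Bound

**Lemma A.1.** *Let $x$ be an $m\times n$ matrix of independent, possibly constant, entries in $[0,M]$, independent of the blocks. Let $\bar x=(mn)^{-1}\sum_{i,j}\mathbb Ex_{ij}$, and let $x_\beta$ be the mean of $x$ over $B_\beta$. Then $\mathbb E(x_\beta-\bar x)^2\le M\bar x/\ell$.*

**Proof.** Let $\xi_1,\dots,\xi_\ell$ be the entries in the block, so that $\sum_t\mathbb E\xi_t=\ell\bar x$. Each has variance at most $M\mathbb E\xi_t$. It suffices to show that their covariances are not positive. Distinct positions hold independent entries, so the covariances are those obtained for the constant matrix $\mathbb Ex$.

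In case 1 of definition 3.1, each is the covariance of two column means drawn without replacement. In case 2, it is zero for different columns, and is otherwise the covariance of two entries drawn without replacement from one column. Draws without replacement have non-positive covariance. □

**Proof of lemma 3.1.** Fix a sample $\mathbf z$ on which failure occurs, and let $h$ be the first offending sequence in an enumeration of $\mathcal H$. Put

$$\Delta=\langle h\rangle_{\mathbf z}-\langle h\rangle_P,\qquad u=\langle h\rangle_{\mathbf z}+\langle h\rangle_P.$$

Then $|\Delta|>\alpha(\nu+u)\ge\max(\alpha\nu,2\alpha\sqrt{\nu u})$.

The choice of $h$ involves neither the blocks nor $\mathbf z'$. Apply lemma A.1 to the constant matrix $(h_j(z_{ij}))$ and to the random matrix $(h_j(z'_{ij}))$. Writing $\mathbf 1=(1,\dots,1)$ and using $\ell\ge128\kappa$,

$$\mathbb E\bigl[\|D(h)-\Delta\mathbf 1\|\bigm|\mathbf z\bigr]\le\sqrt{\frac{M\langle h\rangle_{\mathbf z}}\ell}+\sqrt{\frac{M\langle h\rangle_P}\ell}\le\sqrt{\frac{2Mu}\ell}\le\frac{\alpha\sqrt{\nu u}}8\le\frac{|\Delta|}{16}.$$

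Define the fixed set

$$U=\{t\in\mathbb R^b\colon\|t-\Delta\mathbf 1\|\le|\Delta|/8\text{ for some }\Delta\text{ with }|\Delta|>\alpha\nu\}.$$

By Markov's inequality, $p\le2\Pr\{T\cap U\ne\emptyset\}$.

If $t$ is within $\alpha\nu/4$ of a point of $U$, then $\|t-\Delta\mathbf 1\|<3|\Delta|/8$ for some $\Delta\ne0$. More than $5b/8$ of its coordinates are then non-zero and have the sign of $\Delta$. For fixed $t$ and independent uniform signs, Hoeffding's inequality shows that $\sigma t=(\sigma_\beta t_\beta)_\beta$ has such a majority with probability at most $2e^{-b/32}$.

Multiplication by $\sigma$ is an isometry. A union bound over a cover of $T$ therefore gives

$$\Pr_\sigma\{\sigma T\cap U\ne\emptyset\}\le\min\{1,2Ne^{-b/32}\}.$$

Finally, $\sigma T$ has the same law as $T$, because it results from exchanging $\mathbf z$ and $\mathbf z'$ on the blocks with $\sigma_\beta=-1$. Taking expectations proves the lemma. □

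**Proof of theorem 3.2.** *The first inequality.* Note that $\ell_0\le k+128\kappa$. If $mn<\ell$, the right side of (3.2) exceeds one. Otherwise (3.1) gives $b\ge mn/(4\ell_0)$. By lemma 3.1 it is enough to show that $N\le\mathcal C_k(\alpha\nu/8,\mathcal H)$.

Fix the samples and the blocks. Choose uniformly one of the two samples, a block, a piece of that block, and $k$ positions in that piece. These positions lie in distinct columns. Their columns and entries determine a point of $\Omega_k$, with the unused coordinates filled in arbitrarily. Let $\mu$ be its law.

Given the chosen sample and block, the conditional expectation of $h^{(k)}-h'^{(k)}$ is the mean of $h-h'$ over that block. By Jensen's inequality,

$$\|D(h)-D(h')\|\le2\,d_\mu(h^{(k)},h'^{(k)}).$$

This proves (3.2).

*The dependence on confidence.* Talagrand's inequality is used in the form given by Massart (2000). Let $\xi_t$ be independent variables, and consider a countable class of functions with $|f|\le R$, $\mathbb Ef(\xi_t)=0$ and $\sum_t\operatorname{Var}f(\xi_t)\le v$. Put $W=\sup_f|\sum_tf(\xi_t)|$. For $x>0$, each of the two inequalities

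$$\tfrac12\mathbb EW-K(\sqrt{vx}+Rx)\le W\le2\mathbb EW+K(\sqrt{vx}+Rx)$$

fails with probability at most $e^{-x}$.

Apply this to the variables $(j,z_{ij})$ and the functions

$$f_h(j,z)=\frac{h_j(z)-\int h_j\,dP_j}{\nu+2\langle h\rangle_P}.$$

One may take $R=M/\nu=\alpha^2\kappa$ and $v=mn\alpha^2\kappa$. For $S=W/(mn)$ the error term is

$$\rho(x)=K\left(\alpha\sqrt{\frac{\kappa x}{mn}}+\frac{\alpha^2\kappa x}{mn}\right).$$

For $x,y\ge0$ and $t=|x-y|/(\nu+2y)$, one has $d_\nu(x,y)\ge t/(1+t)$. If $t<1$, then also $d_\nu(x,y)\le t/(1-t)$.

Under (3.3), the bound (3.2) at accuracy $\alpha/16$ therefore shows that $S\le\alpha/15$ with probability at least $1/2$. Comparing with the lower tail at $x=1$ gives $\mathbb ES\le2\alpha/15+2\rho(1)$. The upper tail then gives, with probability at least $1-\delta$,

$$S\le4\alpha/15+4\rho(1)+\rho(\ln(1/\delta))\le\alpha/2,$$

provided the constant in (3.3) is large enough. On this event there is no failure. □

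## Appendix B. Bounding $\mathcal C_k(\varepsilon,\mathcal L^n)$

Three standard facts are used; see Ledoux and Talagrand (1991).

- *Symmetrisation.* For $s$ independent, identically distributed points, let $D$ be the expected supremum over a class of the absolute difference between empirical and true means. Let $R=\mathbb E\sup_f|s^{-1}\sum_i\sigma_if(z_i)|$. Then $D\le2R$. For $[0,1]$-valued classes, also $R\le2D+s^{-1/2}$.
- *Contraction.* Applying a 1-Lipschitz map fixing zero to each coordinate does not increase $\mathbb E\sup_t\sum_i\sigma_it_i$. It increases $\mathbb E\sup_t|\sum_i\sigma_it_i|$ by a factor of at most two.
- *Sudakov's inequality.* If $A\subset\mathbb R^b$ contains $N$ points at Euclidean distance more than $\rho$ from one another, then $\rho\sqrt{\ln N}\le K\,\mathbb E\sup_{a\in A}\sum_i\gamma_ia_i$. Here the $\gamma_i$ are independent standard Gaussians.

The first lemma is a weak form of a known minoration for random signs, and its truncation argument goes back to Carl and Pajor (1988).

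**Lemma B.1.** *Let $T\subset\mathbb R^b$ be bounded, and put $r=\mathbb E\sup_{t\in T}b^{-1}\sum_i\sigma_it_i$. Then $\ln\mathcal N(\varepsilon,T,\|\cdot\|)\le Kbr/\varepsilon$.*

**Proof.** If $r=0$, then $T$ is a point. Otherwise work with the larger norm $(b^{-1}\sum_it_i^2)^{1/2}$. Let $A$ be the part of $T$ within distance $R$ of some $t_0\in T$, translated by $-t_0$.

Split each $\gamma_i$ according to whether $|\gamma_i|\le\tau$. Use contraction on the bounded part. On the remainder use the Cauchy–Schwarz inequality and $\mathbb E\gamma_i^2\mathbf 1[|\gamma_i|>\tau]\le3/\tau^2$. This gives

$$\mathbb E\sup_{a\in A}\frac1b\sum_i\gamma_ia_i\le\tau r+\frac{\sqrt3R}\tau\le3\sqrt{rR}\qquad\text{for }\tau=\sqrt{R/r}.$$

By Sudakov's inequality, $A$ is covered by at most $\exp(Kbr/R)$ balls of radius $R/2$ centred in $A$. Multiply these bounds over $R=2\varepsilon,4\varepsilon,\dots$, stopping when $R$ exceeds the diameter of $T$. □

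**Lemma B.2.** *If a uniformly bounded class $\mathcal A$ has $R_b(\mathcal A)\le c\varepsilon$, then $\ln\mathcal C(\varepsilon,\mathcal A)\le b$.*

**Proof.** Fix $\mu$, and let $\mu_b$ be the empirical measure of $b$ independent draws. Symmetrisation and contraction give

$$\mathbb E\sup_{f,f'}|d_\mu(f,f')-d_{\mu_b}(f,f')|\le8R_b(\mathcal A)\le\varepsilon/2.$$

Fix draws for which the supremum is at most $\varepsilon/2$. An $\varepsilon/2$-cover for $d_{\mu_b}$ is then an $\varepsilon$-cover for $d_\mu$. By lemma B.1 there is one of size at most $\exp(2KbR_b(\mathcal A)/\varepsilon)$, which is at most $e^b$ for small $c$. □

The last proof rests on the familiar fact that averaging classes does not increase Rademacher averages; compare Anderson and Benedikt (2025).

**Proof of lemma 4.1.** Put $\varphi(t)=tR_t(\mathcal L)$ and $\varphi(0)=0$. This function is subadditive, and it is non-decreasing by Jensen's inequality. Hence

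$$\varphi(t)\le\lceil t/s\rceil\varphi(s)\le(t+s)R_s(\mathcal L).$$

Let $b=\lceil sn/k\rceil$, and take any $b$ points $(J_i,z_i)$ of $\Omega_k$. Let $b_j$ be the number of sets $J_i$ containing $j$, so that $\sum_jb_j=bk$. Separating the tasks gives

$$\mathbb E\sup_{h\in\mathcal L^n}\Bigl|\frac1b\sum_i\sigma_ih^{(k)}(J_i,z_i)\Bigr|\le\frac1{bk}\sum_j\varphi(b_j)\le\Bigl(1+\frac{sn}{bk}\Bigr)R_s(\mathcal L)\le2R_s(\mathcal L).$$

Apply lemma B.2 to the class $\{h^{(k)}\colon h\in\mathcal L^n\}$. □
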